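\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Br}{\mathbf{B}^r}
\newcommand{\bz}{\beta^0_T}
\newcommand{\br}{\hat{\beta}^r_T}
\newcommand{\bu}{\widehat{\beta}_T}
\newcommand{\est}{\widehat{\theta}_T}

\begin{document}

\title{Indirect Inference Near the Boundary:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The main theorem of Frazier and Renault (2020) states that their score-based Indirect Inference (I-I) estimator has the usual Gaussian limit even when the auxiliary parameters drift to the boundary of their parameter space. We give a short, self-contained proof. One mean value inequality, applied to the difference between the simulated and observed scores, removes the auxiliary estimators from the problem and leaves a least-squares projection. The same argument gives the asymptotic equivalence with the estimator of Calzolari, Fiorentini and Sentana (2004). The original proof uses a linearization in the structural parameters that is missing from its list of assumptions. We state this condition in derivative-free form and show by example that the theorem is false without it.
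\end{abstract}

\section{Introduction}

Indirect Inference (I-I), due to Gourieroux, Monfort and Renault (1993), Smith (1993) and Gallant and Tauchen (1996), estimates structural parameters $\theta$ by asking that simulated and observed data look alike to an auxiliary model with parameters $\beta$. Popular auxiliary models, GARCH among them, place inequality constraints on $\beta$, and near the boundary the constrained estimator need not be asymptotically normal. Calzolari, Fiorentini and Sentana (2004) (hereafter, CFS) deal with this by bringing the Kuhn-Tucker multipliers into the estimating equations. Frazier and Renault (2020) (hereafter, FR) instead take one Newton step from the constrained estimator, a device also studied by Ketz (2018). Their main result, Theorem 2, is that the resulting I-I estimator has the standard Gaussian limit along drifting data generating processes, even if the auxiliary score is asymptotically biased.

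FR reach this result in several stages. They derive the rate of the constrained estimator, introduce an infeasible unconstrained estimator, and compare three sets of estimating equations. They then transfer consistency from the CFS estimator, give a separate argument for the rate, and expand the first-order conditions in $\theta$.

Our first contribution is a proof that needs only the first of these stages. Both the FR and the CFS equations are built from the \emph{difference} between the simulated and observed scores. At the true $\theta$ the two Hessians have the same limit, so this difference is flat in $\beta$, and any root-$T$ consistent value of $\beta$ is as good as the pseudo-true one. A single inequality, Proposition 1, expresses this fact. Used on the whole parameter space, it gives the rate of the I-I estimator with no prior consistency argument. Used locally, it gives the limit law. We use no multipliers, constraint qualification, infeasible auxiliary estimator or first-order conditions, and we appeal to no general theorem on extremum estimators. FR's Theorem 1 and Proposition 3 come out along the way.

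The ingredients have clear antecedents. The closest is Czellar, Frazier and Renault (2022), who study equality-constrained approximations and point out that the limit law of a plug-in estimator is immaterial when observed and simulated scores are matched. This is an instance of the orthogonality of Neyman (1959). Our identity \eqref{tangent} appears in another form in the proof of FR's Proposition 3, where it serves to compare two estimators. The rate argument in Lemma 1 is that of Andrews (1999, Theorem 1), which FR also follow. The closing projection is from Pakes and Pollard (1989, Theorem 3.3), and the comparison of weighting matrices is from Hansen (1982). What we add is the reduction of FR's theorem to Proposition 1. All of these steps are proved below.

Our second contribution concerns the hypotheses. FR's proof linearizes the simulated score in $\theta$, although their listed assumptions only make it continuous in $\theta$. We record this step as Assumption \textbf{A6}. No proof can avoid some such condition: we give a model that satisfies all of FR's listed assumptions and in which the estimator is not asymptotically normal.

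Section two describes the auxiliary model, and Section three states the key inequality and the theorem. Section four contains the example and Section five concludes. The proofs are in the appendix.

\section{The Constrained Auxiliary Model}

\subsection{Drifting Parameters}

A sample of size $T$ is generated at the structural value $\theta_T$, which lies in a compact set $\Theta\subset\mathbb{R}^{d_\theta}$ and satisfies $\theta_T\to\theta^0\in\text{Int}(\Theta)$. The auxiliary parameters range over $\Br=\{\beta\in\mathbf{B}:g(\beta)\geq0\}$, with $\mathbf{B}\subset\mathbb{R}^{d_\beta}$ compact. The sample criterion is $Q_T(\beta)$, and its population counterpart $\mathcal{Q}(\theta_T,\beta)$ is maximized over $\Br$ at $\bz\in\text{Int}(\Br)$. The limit $\beta^0$ of $\bz$ may lie on the boundary. All limits are taken along such a sequence, in outer probability if measurability is in doubt. Write
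\[
s_T(\beta)=\frac{\partial Q_T(\beta)}{\partial\beta},\qquad
J_T(\beta)=-\frac{\partial^2Q_T(\beta)}{\partial\beta\partial\beta'}.
\]
Assumptions \textbf{A0}--\textbf{A5} below are those of FR, with their numbering, less the parts that we do not use.

\medskip
\noindent\textbf{Assumption A0:} (i) $\sup_{\beta\in\Br}|Q_T(\beta)-\mathcal{Q}(\theta_T,\beta)|=o_P(1)$. (ii) For every $\varepsilon>0$,
\[
\liminf_T\Big\{\mathcal{Q}(\theta_T,\bz)-\sup_{\beta\in\Br:\|\beta-\bz\|>\varepsilon}\mathcal{Q}(\theta_T,\beta)\Big\}>0.
\]

\noindent\textbf{Assumption A1:} (i) $Q_T$ is twice continuously differentiable on $\text{Int}(\Br)$.

\noindent(ii) For a positive-definite $\J^0$ and every $\gamma>0$,
\[
\sup_{\beta\in\Br:\|\beta-\bz\|\leq\gamma/\sqrt T}\|J_T(\beta)-\J^0\|=o_P(1).
\]
(iii) $\sqrt T s_T(\bz)\to_d N(\delta^0,\I^0)$ for some vector $\delta^0$ and positive-definite $\I^0$.

\medskip
\noindent\textbf{Assumption A2:} The remainder $R_T(\beta)$ in the second-order Taylor expansion of $Q_T$ at $\bz$ satisfies, for every sequence $\gamma_T\to0$,
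\[
\sup_{\beta\in\Br:\|\beta-\bz\|\leq\gamma_T}\frac{T|R_T(\beta)|}{(1+\sqrt T\|\beta-\bz\|)^2}=o_P(1).
\]

\subsection{Auxiliary Estimators}

The constrained estimator $\br\in\Br$ maximizes $Q_T$ over $\Br$ up to $o_P(1/T)$. FR's feasible unconstrained estimator is
\begin{equation}\label{newton}
\bu=\br+J_T(\br)^{-1}s_T(\br).
\end{equation}

Let $S_T$ be the segment from $\bz$ to $\br$. FR expand the scores along $S_T$ and apply their Hessian conditions at intermediate points; see the proofs of their Lemma 1 and Proposition 2. We read the assumptions in the same way: the smoothness and Hessian conditions in \textbf{A1}, and in \textbf{A3} below, cover the points of $S_T$. If $\Br$ is convex, as it is for GARCH, this only says that derivatives at boundary points are limits of interior ones.

\medskip
\noindent\textbf{Lemma 1:} Under \textbf{A0}--\textbf{A2},
\[
\rho_T:=\|\br-\bz\|+\|\bu-\br\|=O_P(1/\sqrt T).
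\]
Moreover, $\sqrt T(\bu-\bz)=[\J^0]^{-1}\sqrt Ts_T(\bz)+o_P(1)$.\hfill$\square$
\medskip

The second assertion is FR's Theorem 1, since their infeasible estimator $\ddot\beta_T=\bz+J_T(\bz)^{-1}s_T(\bz)$ has the same expansion. Only the bound on $\rho_T$ is needed below.

\section{Score-based Indirect Inference}

\subsection{The Difference of Scores}

Fix $H\geq1$. Let $Q_{TH}(\theta,\beta)$ be the auxiliary criterion averaged over $H$ paths simulated at $\theta$, and let $s_{TH}(\theta,\beta)$ and $-J_{TH}(\theta,\beta)$ be its gradient and Hessian in $\beta$.

\medskip
\noindent\textbf{Assumption A3:} (i) For each $\theta$, $Q_{TH}(\theta,\cdot)$ is twice continuously differentiable on $\text{Int}(\Br)$.

\noindent(ii) $\sqrt Ts_{TH}(\theta_T,\bz)\to_dN(\delta^0,\I^0/H)$.

\noindent(iii) For a continuous matrix function $\J(\theta)$ and every $\gamma>0$,
\[
\sup_{\theta\in\Theta}\ \sup_{\beta\in\Br:\|\beta-\bz\|\leq\gamma/\sqrt T}\|J_{TH}(\theta,\beta)-\J(\theta)\|=o_P(1).
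\]

As in FR, the simulations are independent of the observations and come from the correctly specified model, so that $\J(\theta^0)=\J^0$.\footnote{FR state this identity in the proof of their Proposition 3. It holds because $J_{TH}(\theta_T,\bz)$ is an average of $H$ copies of $J_T(\bz)$.} Define
\[
D_T(\theta,\beta)=s_{TH}(\theta,\beta)-s_T(\beta).
\]
By independence, \textbf{A1}(iii) and \textbf{A3}(ii), the bias $\delta^0$ cancels:
\begin{equation}\label{clt}
Z_T:=\sqrt TD_T(\theta_T,\bz)\to_dN\big(0,(1+1/H)\I^0\big).
\end{equation}

The estimating functions of FR and of CFS, the latter with the multipliers substituted out as in FR, are
\[
\bar m_T(\theta)=s_{TH}(\theta,\br)-J_{TH}(\theta,\br)(\bu-\br),\qquad
m^{CFS}_T(\theta)=D_T(\theta,\br).
\]
By \eqref{newton}, $s_T(\br)-J_T(\br)(\bu-\br)=0$. Subtracting this from $\bar m_T(\theta)$ gives
\begin{equation}\label{tangent}
\bar m_T(\theta)=D_T(\theta,\br)+\frac{\partial D_T(\theta,\br)}{\partial\beta'}(\bu-\br).
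\end{equation}
Both estimating functions therefore differ from $D_T(\theta,\bz)$ by at most the slope of $D_T$ in $\beta$ times the distance $\rho_T$.

\medskip
\noindent\textbf{Proposition 1:} Let $m_T$ be $\bar m_T$ or $m_T^{CFS}$. Under \textbf{A0}--\textbf{A3} there is a sequence $\varepsilon_T=o_P(1)$, not depending on $\theta$, such that, with probability tending to one,
\begin{equation}\label{key}
\|m_T(\theta)-D_T(\theta,\bz)\|\leq\big(\|\J(\theta)-\J(\theta^0)\|+\varepsilon_T\big)\rho_T\quad\text{for all }\theta\in\Theta.
\end{equation}
\hfill$\square$
\medskip

The right-hand side is $O_P(1/\sqrt T)$ uniformly on $\Theta$, and $o_P(1/\sqrt T)$ uniformly on shrinking neighborhoods of $\theta^0$. From here on the constraints play no role.\footnote{FR's Proposition 2 asserts that $\bar m_T-m_T^{CFS}=o_P(1/\sqrt T)$ on all of $\Theta$. By \eqref{tangent}, this difference is $[\J^0-\J(\theta)](\bu-\br)+o_P(1/\sqrt T)$, which need not be that small away from $\theta^0$. We do not use that assertion.}

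\subsection{Asymptotic Normality}

\noindent\textbf{Assumption A4:} (i) $\theta\mapsto s_{TH}(\theta,\bz)$ is continuous on $\Theta$.

\noindent(ii) For a non-random function $L$, $\sup_{\theta\in\Theta}\|s_{TH}(\theta,\bz)-L(\theta)\|=O_P(1/\sqrt T)$.

\noindent(iii) $L(\theta)=0$ if and only if $\theta=\theta^0$.

\medskip
\noindent\textbf{Assumption A5:} $L$ is differentiable at $\theta^0$, and $G=\partial L(\theta^0)/\partial\theta'$ has rank $d_\theta$.
\medskip

In the proof of their Theorem 2, FR also expand the simulated score around $\theta_T$, replace $\partial s_{TH}/\partial\theta'$ by $\partial L/\partial\theta'$, and discard the remainder. The next condition says that this remainder can be discarded.\footnote{FR expand at $\ddot\beta_T$ rather than at $\bz$. This makes no difference: by \textbf{A3}(iii), applied between these two points as FR apply it, the move shifts the score by $-\J^0(\ddot\beta_T-\bz)+o_P(1/\sqrt T)$ for all the $\theta$ concerned, and the shift cancels in \textbf{A6}.}

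\medskip
\noindent\textbf{Assumption A6 (implicit in FR):} For every $\gamma>0$,
\[
\sup_{\theta\in\Theta:\|\theta-\theta_T\|\leq\gamma/\sqrt T}\|s_{TH}(\theta,\bz)-s_{TH}(\theta_T,\bz)-G(\theta-\theta_T)\|=o_P(1/\sqrt T).
\]

By the mean value inequality, \textbf{A6} holds if $\partial s_{TH}(\theta,\bz)/\partial\theta'$ converges in probability to $G$ uniformly on these neighborhoods. Unlike FR's argument, it does not require that derivative to exist.

For a positive-definite matrix $W$, let
\[
\|x\|_W=\sqrt{x'Wx},\qquad K_W=(G'WG)^{-1}G'W,\qquad \Omega_W=K_W\I^0K_W'.
\]

\noindent\textbf{Theorem 1:} Fix $H\geq1$ and a positive-definite $W$. Let $m_T$ be $\bar m_T$ or $m_T^{CFS}$, and let $\est$ minimize $\|m_T(\theta)\|_W$ over $\Theta$, exactly or up to $o_P(1/\sqrt T)$.

\noindent(i) Under \textbf{A0}--\textbf{A5}, $\sqrt T(\est-\theta_T)=O_P(1)$.

\noindent(ii) Under \textbf{A0}--\textbf{A6},
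\[
\sqrt T(\est-\theta_T)=-K_WZ_T+o_P(1)\to_dN\left(0,\Big(1+\frac1H\Big)\Omega_W\right).
\]
(iii) With $\Omega^*=(G'[\I^0]^{-1}G)^{-1}$, the matrix $\Omega_W-\Omega^*$ is positive semi-definite, and it is zero for $W^*=[\I^0]^{-1}$.\hfill$\square$
\medskip

For $m_T=\bar m_T$, parts (ii) and (iii) are FR's Theorem 2, where $\Omega_W$ is written $A_W^{-1}B_WA_W^{-1}$ with $A_W=G'WG$ and $B_W=G'W\I^0WG$. The leading term $-K_WZ_T$ is the same for both choices of $m_T$. Hence the FR and CFS estimators are consistent and differ by $o_P(1/\sqrt T)$, which is FR's Proposition 3.

\section{An Example Without Linearization}

This section shows that \textbf{A6} cannot be deleted. It is not used in the proof of Theorem 1.

Let the observations $y_t\in\mathbb{R}^2$ be iid $N((\theta,0)',\text{Id}_2)$, with $\Theta=[-1,1]$ and $\theta_T=\theta^0=0$. Take $H=1$, $W=\text{Id}_2$, $\mathbf{B}=[-2,2]^2$, the slack constraint $g(\beta)=3-\beta_1$, and
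\[
Q_T(\beta)=-\frac1{2T}\sum_{t=1}^T\|y_t-\beta\|^2.
\]
Let $\chi$ be a smooth even function, nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(x)=\pi$ for $|x|\geq1$. From independent standard normal draws $u_t,v_t,w_t$, simulate
\[
\tilde y_t(\theta)=\big(\theta+w_t,\ \ u_t\cos\chi(2^t\theta)+v_t\sin\chi(2^t\theta)\big)'.
\]
For every $\theta$ this is an exact iid sample from the structural model, and it depends smoothly on $\theta$.

\medskip
\noindent\textbf{Proposition 2:} This model satisfies \textbf{A0}--\textbf{A5}, in the full form listed by FR. Yet every sequence of minimizers $\est$ of $\|\bar m_T(\theta)\|$ satisfies $\liminf_T\Pr(|\est|<1/T)>0$. In particular, $\sqrt T\est$ does not converge to $N(0,2\Omega_W)=N(0,2)$.\hfill$\square$

\section{Conclusion}

The auxiliary estimators affect the FR and CFS estimating equations only through a product of two factors: their error, which is of order $1/\sqrt T$ whether or not the constraints bind, and the gap between the simulated and observed Hessians, which vanishes asymptotically at $\theta^0$. This is why the boundary leaves the limit law unchanged. The condition that does need attention is the regularity of the simulator in $\theta$, and it is needed even when no constraint binds.

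\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma 1]
Since $Q_T(\br)\geq Q_T(\bz)-o_P(1/T)$, \textbf{A0}(i) gives $\mathcal{Q}(\theta_T,\bz)-\mathcal{Q}(\theta_T,\br)\leq o_P(1)$, and then \textbf{A0}(ii) gives $\br-\bz=o_P(1)$. So \textbf{A2} applies at $\br$, for some $\gamma_T$ tending to zero slowly enough. Put $x_T=\sqrt T\|\br-\bz\|$, and let $2a>0$ be the smallest eigenvalue of $\J^0$. By \textbf{A1} and \textbf{A2},
\[
-o_P(1)\leq T[Q_T(\br)-Q_T(\bz)]\leq O_P(1)\,x_T-ax_T^2+o_P(1)(1+x_T)^2.
\]
On the event $x_T\geq1$, division by $x_T$ gives $(a-o_P(1))x_T\leq O_P(1)$. Hence $x_T=O_P(1)$.

By \textbf{A1}(ii), it follows that $J_T=\J^0+o_P(1)$ uniformly on $S_T$. Thus $J_T(\br)$ is invertible with probability tending to one, and integration along $S_T$ gives $s_T(\br)=s_T(\bz)-\J^0(\br-\bz)+o_P(1/\sqrt T)$. Inserting this in \eqref{newton},
\[
\bu-\br=[\J^0]^{-1}s_T(\bz)-(\br-\bz)+o_P(1/\sqrt T),
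\]
which yields both assertions.
\end{proof}

\begin{proof}[Proof of Proposition 1]
We have $\partial D_T(\theta,\beta)/\partial\beta'=J_T(\beta)-J_{TH}(\theta,\beta)$. For $\beta\in S_T$, the operator norm of this matrix is at most $M_T(\theta):=\|\J(\theta)-\J^0\|+\varepsilon_T$, where
\[
\varepsilon_T=\sup_{\theta\in\Theta,\ \beta\in S_T}\big\{\|J_T(\beta)-\J^0\|+\|J_{TH}(\theta,\beta)-\J(\theta)\|\big\}.
\]
By Lemma 1, \textbf{A1}(ii) and \textbf{A3}(iii), $\varepsilon_T=o_P(1)$. The mean value inequality gives
\[
\|D_T(\theta,\br)-D_T(\theta,\bz)\|\leq M_T(\theta)\|\br-\bz\|,
\]
and the last term of \eqref{tangent} has norm at most $M_T(\theta)\|\bu-\br\|$. The first bound proves \eqref{key} for $m_T^{CFS}$, and the sum of the two proves it for $\bar m_T$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(i) By \textbf{A4}(i) and (ii), $L$ is a uniform limit of continuous functions, so it is continuous. The ratio $\|L(\theta)\|_W/\|\theta-\theta^0\|$ is bounded away from zero near $\theta^0$ by \textbf{A5}, and elsewhere by \textbf{A4}(iii) and compactness. Also, $\sup_\Theta\|m_T-L\|_W=O_P(1/\sqrt T)$ by \eqref{key}, \textbf{A4}(ii) and \textbf{A1}(iii). Hence, for some $c>0$ and uniformly on $\Theta$,
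\begin{equation}\label{global}
c\|\theta-\theta^0\|\leq\|L(\theta)\|_W\leq\|m_T(\theta)\|_W+O_P(1/\sqrt T).
\end{equation}
Now $m_T(\theta_T)=O_P(1/\sqrt T)$ by \eqref{clt} and \eqref{key}, so $m_T(\est)=O_P(1/\sqrt T)$ by the definition of $\est$. By \eqref{global}, both $\theta_T$ and $\est$ lie within $O_P(1/\sqrt T)$ of $\theta^0$, and so of each other.

\medskip
\noindent(ii) Let $h_T=O_P(1)$ be any random sequence. The point $\theta_T+h_T/\sqrt T$ converges in probability to the interior point $\theta^0$, so it lies in $\Theta$ with probability tending to one. By \eqref{key}, the continuity of $\J$, and \textbf{A6},
\begin{equation}\label{local}
\sqrt T\,m_T(\theta_T+h_T/\sqrt T)=Z_T+Gh_T+o_P(1).
\end{equation}
Apply \eqref{local} to $\hat h_T=\sqrt T(\est-\theta_T)$ and to $h_T^*=-K_WZ_T$, both of which are $O_P(1)$. The definition of $\est$ gives
\[
\|Z_T+G\hat h_T\|_W\leq\|Z_T+Gh_T^*\|_W+o_P(1),
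\]
where both norms are $O_P(1)$. Since $G'W(Z_T+Gh_T^*)=0$, Pythagoras' theorem yields
\[
\|G(\hat h_T-h_T^*)\|_W^2=\|Z_T+G\hat h_T\|_W^2-\|Z_T+Gh_T^*\|_W^2\leq o_P(1).
\]
As $G$ has full column rank, $\hat h_T=-K_WZ_T+o_P(1)$. The limit law follows from \eqref{clt}.

\medskip
\noindent(iii) Let $K_*=K_{W^*}=\Omega^*G'[\I^0]^{-1}$. For every $W$ we have $K_W\I^0K_*'=K_WG\Omega^*=\Omega^*$. Therefore $\Omega_W-\Omega^*=(K_W-K_*)\I^0(K_W-K_*)'$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Let $X_T(\theta)$ be the second coordinate of $T^{-1/2}\sum_{t\leq T}\tilde y_t(\theta)$. The angle $\chi(2^t\theta)\in[0,\pi]$ is nondecreasing in $t$, so its cosine and sine each have total variation at most $\pi$ in $t$. Summation by parts and Kolmogorov's maximal inequality give
\[
\sup_\theta|X_T(\theta)|\leq\frac{1+\pi}{\sqrt T}\Big(\max_{k\leq T}\Big|\sum_{t\leq k}u_t\Big|+\max_{k\leq T}\Big|\sum_{t\leq k}v_t\Big|\Big)=O_P(1).
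\]
Since $s_{TH}(\theta,\beta)=T^{-1}\sum_{t\leq T}\tilde y_t(\theta)-\beta$ and $\bz=0$, this proves \textbf{A4}(ii) with $L(\theta)=(\theta,0)'$, also uniformly over $\|\beta\|\leq\gamma/\sqrt T$ as FR require. The other assumptions are immediate. Both criteria are quadratic in $\beta$ with Hessian $-\text{Id}_2$, both scaled scores are exactly $N(0,\text{Id}_2)$ at the true values, the simulator is continuous, $L$ is linear and injective, and no constraint is active.

Here $D_T$ does not depend on $\beta$, so by \eqref{tangent} $\bar m_T(\theta)$ is the difference between the simulated and observed sample means. Thus
\[
T\|\bar m_T(\theta)\|^2=(\sqrt T\theta+Y)^2+(X_T(\theta)-V)^2,
\]
where $Y=T^{-1/2}\sum_t(w_t-y_{1t})$ and $V=T^{-1/2}\sum_ty_{2t}$. Let $U=T^{-1/2}\sum_tu_t=X_T(0)$. For every $T$, the variables $Y,U,V$ are independent centered normals with variances $2,1,1$.

If $|\theta|\geq1/T$, then $\chi(2^t\theta)=\pi$ for all $t\geq\log_2T$, and so
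\[
\sup_{|\theta|\geq1/T}|X_T(\theta)+U|\leq T^{-1/2}\sum_{t<\log_2T}(2|u_t|+|v_t|)=o_P(1).
\]
Hence $T\|\bar m_T(\theta)\|^2\geq(U+V)^2-o_P(1)$ uniformly over $|\theta|\geq1/T$, whereas $T\|\bar m_T(0)\|^2=Y^2+(U-V)^2$. It follows that
\[
\liminf_T\Pr(|\est|<1/T)\geq\Pr(Y^2<4UV)>0.\qedhere
\]
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.

Calzolari, G., G. Fiorentini and E. Sentana (2004). Constrained indirect estimation. \emph{Review of Economic Studies} 71, 945--973.

Czellar, V., D.T. Frazier and E. Renault (2022). Approximate maximum likelihood for complex structural models. \emph{Journal of Econometrics} 231. arXiv:2006.10245.

Frazier, D.T. and E. Renault (2020). Indirect inference with(out) constraints. \emph{Quantitative Economics} 11, 113--159. arXiv:1607.06163.

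Gallant, A.R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12, 657--681.

Gourieroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8, S85--S118.

Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207, 285--306.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics}, 213--234. Wiley.

Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

Smith, A.A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{Journal of Applied Econometrics} 8, S63--S84.

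\endgroup
\end{document}
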